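# A short proof of the approximability of smooth and Lipschitz minimization over the standard simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Den Hertog and Elabwabi gave polynomial-time approximation algorithms for minimizing three classes of efficiently computable functions over the standard simplex. The classes are defined by a Lipschitz condition, a bound on the Hessian, and bounds on higher order derivatives relative to the range of the function, all with constants independent of the dimension. The error is additive for the first two classes and relative to the range for the third. We derive all three results from one comparison between consecutive regular grids, using only calculus in one variable. For the third class, the proof shows that a bound on the derivatives of one fixed order (at least two) suffices, and that one need only evaluate the function on a grid of order $O(1/\epsilon)$.

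**Keywords:** global optimization, standard simplex, PTAS, regular grid, Taylor's theorem

**AMS classification:** 90C60, 90C56, 90C26.

## 1 Introduction

We consider the problem of approximating

$$\underline f:=\min\{f(x)\ :\ x\in\Delta_m\}, \tag{1.1}$$

where $f$ is a continuous function on the standard simplex

$$\Delta_m:=\Big\{x\in\mathbb R^m\ :\ x\ge 0,\ \sum_{i=1}^m x_i=1\Big\}.$$

A natural upper bound on $\underline f$ comes from the regular grid of order $n\ge1$:

$$\underline f_n:=\min_{x\in\Delta(m,n)}f(x),\qquad \Delta(m,n):=\{x\in\Delta_m\ :\ nx\in\mathbb Z^m\}.$$

For fixed $n$ this grid has polynomial size, so the task is to bound $\underline f_n-\underline f$ independently of $m$.

We will do so by comparing $\underline f_{n-1}$ with $\underline f_n$. This gives a short, self-contained proof of the main result of De Klerk, Den Hertog and Elabwabi [5].

### 1.1 Notions of approximation

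Let $\bar f$ denote the maximum of $f$ on $\Delta_m$. Our terminology follows [5, 6].

**Definition 1.1** *Let $x\in\Delta_m$. The value $f(x)$ is an implementable $\epsilon$-approximation of $\underline f$ if*

$$f(x)-\underline f\le\epsilon(\bar f-\underline f),$$

*and it is one in the weak sense if $f(x)-\underline f\le\epsilon$.*

*A class of functions allows a polynomial time approximation scheme (PTAS) if, for each fixed $\epsilon\in(0,1]$, a point satisfying the first inequality can be found in time polynomial in $m$ and the bit size of $f$.*

### 1.2 Known results

By the theorem of Motzkin and Straus [13], problem (1.1) is NP-hard even for quadratic $f$. A PTAS was given for quadratics by Bomze and De Klerk [2], and for polynomials of fixed degree by De Klerk, Laurent and Parrilo [6].

The paper [5] treats three classes of functions that need not be polynomials. Lipschitz functions and functions with bounded Hessian are handled there by Bernstein approximation. Short proofs for these two cases can also be obtained from Maurey's sampling argument [15], or by rounding a minimizer to the grid as in [3, 9].

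The difficult case is the third class, for which [5] obtains a PTAS. That proof replaces $f$ by a Lagrange interpolant, estimates the error through a multivariate remainder bound and a bound on the Lebesgue constant, and then applies the PTAS of [6].

The last ingredient has since been reproved. De Klerk, Laurent and Sun [7] extend an argument of Nesterov [14] using the moments of the multinomial distribution. They still need the theorem of [6] that bounds the range of the Bernstein coefficients by a multiple of $\bar f-\underline f$. Bernasconi, Castiglioni, Celli and Farina [1] combine Bernstein approximation with a concentration inequality. Both proofs concern polynomials, so they leave the interpolation step of [5] in place.

The work closest to ours is [8], where De Klerk, Laurent and Sun compare the minima of a polynomial on two grids by sampling without replacement. We use their distribution in the special case of consecutive grids. In this case Taylor's theorem can replace their moment calculations, and no Bernstein coefficients are needed.

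### 1.3 Results of this paper

#### Notation

We write $e_1,\dots,e_m$ for the vertices of $\Delta_m$, $\|\cdot\|$ for the Euclidean norm, and $\|g\|_\infty$ for the supremum norm of a function on $[0,1]$. If $D_v^jf$ is the $j$-fold derivative of $f$ in the direction $v$, we put

$$\|D^jf\|:=\sup\{|D_v^jf(x)|\ :\ x\in\Delta_m,\ \|v\|=1\}.$$

By homogeneity, $|D^j_vf(x)|\le\|v\|^j\|D^jf\|$. The modulus of continuity of $f$ is

$$\omega(f,\delta):=\max\{|f(x)-f(y)|\ :\ x,y\in\Delta_m,\ \|x-y\|\le\delta\}.$$

#### Three function classes

As in [5], statements about running time require the following.

**Assumption 1** *For rational $x\in\Delta_m$, the time needed to compute $f(x)$ is polynomial in the bit sizes of $x$ and $f$.*

Fix $L,\alpha>0$ and an integer $\bar k\ge1$, all independent of $m$. The classes studied in [5] are

$$\{f\in C(\Delta_m)\ :\ \omega(f,\delta)\le L\delta^\alpha\ \ \forall\delta>0\}, \tag{1.2}$$

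$$\{f\in C^2(\Delta_m)\ :\ \|D^2f\|\le L\}, \tag{1.3}$$

$$\Big\{f\in C^\infty(\Delta_m)\ :\ \|D^{k+1}f\|\le 2\pi L\Big(\frac{k}{4\sqrt2\,\mathrm e}\Big)^kk^2(\bar f-\underline f)\ \ \forall k\ge\bar k\Big\}. \tag{1.4}$$

We will need only one of the inequalities in (1.4). For a fixed integer $k\ge1$ and a fixed $M\ge0$, consider therefore the class

$$\{f\in C^{k+1}(\Delta_m)\ :\ \|D^{k+1}f\|\le M(\bar f-\underline f)\}. \tag{1.5}$$

It contains (1.4) when $k=\bar k$ and $M=2\pi L\big(k/(4\sqrt2\,\mathrm e)\big)^kk^2$.

#### Main result

**Theorem 1.1** *Let $\epsilon>0$ and let $n$ be a positive integer.*

1. *If $f$ belongs to (1.2) and $n\ge(L/\epsilon)^{2/\alpha}$, then $\underline f_n-\underline f\le\epsilon$.*
2. *If $f$ belongs to (1.3) and $n\ge L/(2\epsilon)$, then $\underline f_n-\underline f\le\epsilon$.*
3. *If $f$ belongs to (1.5) and $n\ge\big((2k)^k+2^{(k+1)/2}M\big)/(2\epsilon)$, then $\underline f_n-\underline f\le\epsilon(\bar f-\underline f)$.*

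*Under Assumption 1, the classes (1.2) and (1.3) thus allow implementable polynomial-time $\epsilon$-approximations in the weak sense for each fixed $\epsilon$, and the classes (1.4) and (1.5) allow a PTAS.*

This contains the main result of [5], namely Theorems 4.1 and 4.2 and Corollary 6.1 of that paper. The grid orders are compared in §4, where we also correct a misprinted exponent in its Theorem 4.1.

## 2 Consecutive grids on the simplex

Let $n\ge2$ and $x\in\Delta(m,n)$. Then $x$ is the average of $n$ vertices, of which $nx_i$ equal $e_i$. If $x_i>0$, deleting one copy of $e_i$ leaves the average

$$y^i:=\frac{nx-e_i}{n-1}\in\Delta(m,n-1).$$

The segment from $y^i$ to $e_i$ lies in $\Delta_m$ and has direction

$$v^i:=e_i-y^i=\frac n{n-1}(e_i-x).$$

We average $f$ over these segments:

$$g(t)=g_{n,x}(t):=\sum_i x_i\,f(y^i+tv^i)\qquad(0\le t\le1).$$

Here and below, sums over $i$ are restricted to $x_i>0$. The values of $g$ lie in $[\underline f,\bar f]$, and for $f\in C^j(\Delta_m)$ the chain rule gives

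$$\|g^{(j)}\|_\infty\le\|D^jf\|\sum_ix_i\|v^i\|^j. \tag{2.1}$$

The next lemma reduces the error analysis to a bound on $g''$.

**Lemma 2.1** *Let $f\in C^2(\Delta_m)$ and $C\ge0$. Suppose that $\|g_{n,x}''\|_\infty\le\frac n{n-1}\,C$ for all $n\ge2$ and $x\in\Delta(m,n)$. Then*

$$\underline f_n-\underline f\le\frac C{2n}\qquad\forall n\ge1.$$

**Proof.** Let $n\ge2$, let $x$ minimize $f$ on $\Delta(m,n)$, and put $g=g_{n,x}$. Since $y^i+v^i/n=x$ for each $i$, and $\sum_ix_iv^i=0$, we have

$$g(1/n)=\underline f_n,\qquad g'(1/n)=\nabla f(x)^T\sum_ix_iv^i=0.$$

Moreover, $g(0)$ is an average of values of $f$ on $\Delta(m,n-1)$. Taylor's theorem at $t=1/n$ therefore gives

$$\underline f_{n-1}\le g(0)\le\underline f_n+\frac{\|g''\|_\infty}{2n^2}\le\underline f_n+\frac C{2(n-1)}-\frac C{2n}.$$

Thus the sequence $\underline f_n-C/(2n)$, $n\ge1$, is nondecreasing. Its limit is $\underline f$, because $f$ is continuous and every point of $\Delta_m$ is within $2m/n$ of $\Delta(m,n)$ (round $m-1$ coordinates down to multiples of $1/n$ and adjust the last). Hence no term exceeds $\underline f$. □

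The cancellation of the linear term is the one familiar from the jackknife in statistics. Second derivatives along chords also govern the analysis of the Frank–Wolfe method in convex optimization; see Clarkson [4].

## 3 Error bounds for the regular grid

### 3.1 Second derivatives and the modulus of continuity

**Theorem 3.1** *For $f\in C^2(\Delta_m)$ and $n\ge1$, one has*

$$\underline f_n-\underline f\le\frac{\|D^2f\|}{2n}.$$

**Proof.** Let $n\ge2$ and $x\in\Delta(m,n)$. Since $x_i^2\ge x_i/n$ for all $i$,

$$\sum_ix_i\|e_i-x\|^2=1-\|x\|^2\le\frac{n-1}n.$$

Hence $\sum_ix_i\|v^i\|^2\le n/(n-1)$. By (2.1), Lemma 2.1 applies with $C=\|D^2f\|$. □

**Corollary 3.1** *For $f\in C(\Delta_m)$ and $n\ge1$, one has*

$$\underline f_n-\underline f\le\omega(f,1/\sqrt n).$$

**Proof.** Let $x^*$ minimize $f$ on $\Delta_m$. The function $q(x)=\|x-x^*\|^2$ has minimum $0$ and $\|D^2q\|=2$. Applying Theorem 3.1 to $q$ gives a point $y\in\Delta(m,n)$ with $\|y-x^*\|^2\le1/n$. Then $f(y)-f(x^*)\le\omega(f,1/\sqrt n)$. □

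### 3.2 Higher order derivatives

On the class (1.5), the ratio $\|D^2f\|/(\bar f-\underline f)$ need not be bounded independently of $m$, so Theorem 3.1 does not suffice. However, $g$ is defined on $[0,1]$ whatever the dimension. We can therefore use a classical inequality of Landau type (cf. [10, 12]), which we prove in a crude form.

**Lemma 3.1** *Let $k\ge1$, and let $g\in C^{k+1}[0,1]$ take its values in an interval of length $R$. Then*

$$\|g''\|_\infty\le(2k)^kR+\|g^{(k+1)}\|_\infty.$$

**Proof.** The case $k=1$ is trivial, so let $k\ge2$. After subtracting a constant, we may assume $\|g\|_\infty\le R/2$. For $2\le j\le k$, the mean value theorem for finite differences gives a point $\xi_j\in[0,1]$ with

$$g^{(j)}(\xi_j)=j^j\sum_{s=0}^j(-1)^{j-s}\binom js g(s/j).$$

The right-hand side has absolute value at most $j^j2^jR/2\le(2k)^jR/2$. Integrating $g^{(j+1)}$ from $\xi_j$, we obtain

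$$\|g^{(j)}\|_\infty\le\tfrac12(2k)^jR+\|g^{(j+1)}\|_\infty.$$

Now add these inequalities for $j=2,\dots,k$, and use $\sum_{j=2}^k(2k)^j\le2(2k)^k$. □

**Theorem 3.2** *For $k\ge1$, $f\in C^{k+1}(\Delta_m)$ and $n\ge1$, one has*

$$\underline f_n-\underline f\le\frac{(2k)^k(\bar f-\underline f)+2^{(k+1)/2}\|D^{k+1}f\|}{2n}.$$

**Proof.** Each $v^i$ is a difference of two points of $\Delta_m$, so $\|v^i\|\le\sqrt2$. By (2.1), every $g=g_{n,x}$ satisfies

$$\|g^{(k+1)}\|_\infty\le2^{(k+1)/2}\|D^{k+1}f\|.$$

Since $g$ takes its values in $[\underline f,\bar f]$, Lemma 3.1 bounds $\|g''\|_\infty$ by the numerator in the statement. Take this numerator as $C$ in Lemma 2.1. □

## 4 Complexity analysis using the regular grid

**Proof of Theorem 1.1.** For the class (1.2), Corollary 3.1 gives $\underline f_n-\underline f\le Ln^{-\alpha/2}$, which proves part 1. Parts 2 and 3 follow by inserting the bounds (1.3) and (1.5) into Theorems 3.1 and 3.2, respectively.

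In each case the least admissible $n$ depends only on $\epsilon$ and the constants of the class. The algorithm evaluates $f$ at the points $(e_{i_1}+\dots+e_{i_n})/n$ and returns a best one. This takes at most $m^n$ evaluations, at points of bit size $O(m\log(n+1))$. By Assumption 1, the running time is polynomial for fixed $\epsilon$. □

### Remarks

*The first two classes.* The grid order in part 2 is that of [5, Theorem 4.2]. The thresholds in part 1 (for $\alpha\le1$) and part 2 are the best possible ones that are independent of $m$. Indeed, if $c$ is the barycenter of $\Delta_m$ and $y\in\Delta(m,n)$, then

$$\|y-c\|^2=\|y\|^2-\frac1m\ge\frac1n-\frac1m.$$

Now take $f(x)=L\|x-c\|^\alpha$ or $f(x)=\frac L2\|x-c\|^2$, and let $m\to\infty$.

In the July 2006 version of [5], Theorem 4.1 is printed with the order $\lceil(2L/\epsilon)^{1/(2\alpha)}\rceil$, which this example shows to be too small in general. The estimate in its proof gives $\lceil(2L/\epsilon)^{2/\alpha}\rceil$, and part 1 covers that value.

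*The third class.* The PTAS in [5, Theorem 6.2] minimizes a Lagrange interpolant on a grid whose order grows faster than exponentially in $1/\epsilon$. Part 3 reaches the same accuracy by evaluating $f$ itself on a grid of order $O(1/\epsilon)$, so no estimate for the interpolant is needed.

*Polynomials.* Polynomials of degree at most $d$ belong to (1.5) with $k=d$ and $M=0$. The existence of a PTAS for them [6] is thus a consequence of our proof.

For these functions $g$ is itself a polynomial of degree at most $d$. We may then replace Lemma 3.1 by V. A. Markov's inequality (see [16]), which states that

$$\|p''\|_\infty\le\tfrac43d^2(d^2-1)\|p\|_\infty$$

for every polynomial $p$ of degree at most $d$ on $[0,1]$. Applying it to $p=g-(\bar f+\underline f)/2$ and using Lemma 2.1 gives

$$\underline f_n-\underline f\le\frac{d^2(d^2-1)}{3n}(\bar f-\underline f)\qquad\forall n\ge1.$$

In the general bound of [6, 7], the coefficient of $(\bar f-\underline f)/n$ tends to $\binom d2\binom{2d-1}dd^d$ as $n\to\infty$. For $d=2$ and $d=3$, the known constants $1$ and $4$ are better than ours; see [7].

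## 5 Conclusion

The approximation results of [5] all follow from one fact: on average, deleting a vertex from a grid point of order $n$ changes a smooth function only by a term of order $1/n^2$. That term is controlled by a function of one variable, which is why the dimension does not enter. The proof needs no Bernstein operators, no multivariate interpolation and no earlier PTAS, and the same grid search serves for all three classes.
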